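# Discrete Optimal Control: Random Linear Perturbations and Exponential Decoupling of the Endpoints

Claude

*Autonomous unpublished manuscript*

We study global minimizers of nonconvex discrete variational and control problems whose stage costs contain independent random linear terms of arbitrarily small size. We prove that the interaction between the two endpoints decays exponentially in expectation. For variational problems it suffices that the Lagrangians be uniformly $C^{1,1}$ and that the noise have a uniformly absolutely continuous component. Arbitrary compact state constraints in a fixed ball and arbitrary lower semicontinuous state costs are allowed. The statement fails for $C^{1,\alpha}$ with any $\alpha<1$. We deduce an exponential turnpike theorem for coercive, uniformly controllable problems with $C^{1,1}$ dynamics, semiconcave cost, and bounded noise of bounded density. We also extend the Iturriaga–Khanin–Zhang theorem on randomly kicked Hamilton–Jacobi equations to every nonsingular law of the kicks.

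*Key Words:* discrete optimal control; global minimizer; turnpike property; decay of sensitivity; semiconcavity; random perturbation; controllability.

## 1. INTRODUCTION

Let $n,m,N$ be positive integers. Intervals of time consist of integers, and $\Delta$ is the forward difference. We are concerned with the problem

$$
\begin{aligned}
&\text{minimize}\quad K(x_{N+1})+\sum_{k=0}^{N}\{g(k,x_{k+1},u_k)+\xi_{k+1}\cdot x_{k+1}\},\\
&\Delta x_k=f(k,x_{k+1},u_k),\quad k\in[0,N],\qquad x_0=a,\quad \varphi(x_{N+1})=0,
\end{aligned}\tag{P}
$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and the $\xi_k\in\mathbb R^n$ are independent random vectors. The minimization is carried out after the $\xi_k$ have been drawn.

Hilscher and Zeidan [8] derived the accessory problem for the deterministic problem. Under normality and invertibility assumptions, they showed that a minimizer has no conjugate intervals in $[1,N+1]$. Hence its Jacobi system has a conjoined basis $(X,U)$ with $X_k$ invertible on $[1,N]$; see [8, Theorem 6]. When the final endpoint is fixed, $X_k^{-1}$ is, up to sign and transposition, the mixed second derivative of the locally optimal cost on $[k,N+1]$ with respect to the two endpoints. Thus the conjugate interval theory says that the endpoints interact with finite strength. It does not say whether the interaction dies out on long intervals, and it cannot see distant competitors.

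We address these two questions. Let $S_{i,j}(a,b)$ be the globally optimal cost from $x_i=a$ to $x_j=b$. The nonlinear counterpart of $\|X_k^{-1}\|$ is the *coupling*

$$
\mathcal C_{i,j}:=\sup_{a,a',b,b'}\{S_{i,j}(a,b')+S_{i,j}(a',b)-S_{i,j}(a,b)-S_{i,j}(a',b')\},\tag{1}
$$

where the endpoints range over given compact sets. The expression in braces is called a *mixed difference*. Our main result, Theorem 1, yields

$$
\mathbb E\,\mathcal C_{i,j}\le Ce^{-c(j-i)}\tag{2}
$$

in each of the following settings. All bounds on the data are uniform in $k$, and the noise may be arbitrarily small.

(i) The calculus of variations, $f=u$, with $g\in C^{1,1}$. One may add any compact state constraints inside a fixed ball, such as obstacles or integrality, and any lower semicontinuous state costs. The noise needs only a uniformly absolutely continuous component.

(ii) Coercive and uniformly controllable problems (P) with $f\in C^{1,1}$, semiconcave $g$, and bounded noise of bounded density.

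(iii) Semiconcave actions on a torus, kicked through a $C^2$ embedding by identically distributed noise with any nonsingular law.

Under a bound on the densities, (2) implies that all global minimizers are exponentially close to each other, in expectation, away from the ends.

Exponential decay of sensitivity is known near a solution that satisfies a uniform second-order sufficient condition [12, 14]. Exponential turnpike theorems usually assume strict dissipativity or hyperbolicity [5, 16]. Zaslavski [18] obtained turnpike properties for nonconvex problems that are generic in the sense of Baire.

The closest earlier work concerns random Lagrangian systems. It begins with E, Khanin, Mazel, and Sinai [7] and continues in [4, 9, 11]. Iturriaga, Khanin, and Zhang [10, Theorem 1] proved almost sure exponential convergence for kicked Hamilton–Jacobi equations on a torus. Their theorem assumes a quadratic kinetic energy and a $C^{2+\alpha}$ embedding. The law of the kicks must be absolutely continuous with finite mean, and must satisfy conditions on its density and support. The proof relies on stationarity and on the invariant manifolds of a hyperbolic orbit. In our setting there need not be any Hamiltonian system or second variation, so a different method is required. To our knowledge, (2) is new in all three settings.

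Section 2 introduces an abstract chain that covers (i)–(iii). In Section 3 we pass to dual variables and estimate the probability of near ties. Section 4 contains the main idea. If two minimizers run side by side for a long time, the cost of crossing from one to the other is bounded, yet it drops by a definite amount each time the available time is quadrupled. Section 5 turns this into a contraction over all spatial scales and shows that the regularity threshold is sharp. Section 6 returns to (P).

## 2. PRELIMINARY RESULTS

For $k\in\mathbb Z$, let $X_k$ be a nonempty compact subset of the ball $B_R:=\{|x|\le R\}\subset\mathbb R^n$. Let $V_k:X_k\to\mathbb R$ and $L_k:X_k\times X_{k+1}\to\mathbb R$ be lower semicontinuous. The *action* of a sequence $x_k\in X_k$ on $[i,j]$ is

$$
\sum_{k=i}^{j-1}L_k(x_k,x_{k+1})+\sum_{k=i+1}^{j-1}\{V_k(x_k)+\xi_k\cdot x_k\}.
$$

Its minimum subject to $x_i=a$, $x_j=b$ is $S_{i,j}(a,b)$. A sequence attaining it is a *minimizer on* $[i,j]$. In (1) we take $a,a'\in X_i$ and $b,b'\in X_j$.

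**Definition 1** (regular index). Fix $\Lambda,\kappa\ge1$ and $q\in(0,1]$. An index $k$ is *regular* if the following conditions hold.

**(A1)** $L_k$ is defined and $\Lambda$-Lipschitz on $\mathbb R^{2n}$, and $L_k(z)-\Lambda|z|^2$ is concave.

**(A2)** For all values $|\xi_k|,|\xi_{k+1}|\le\kappa$ and every minimizer $x$ on $[k-1,k+2]$, there is $p\in\mathbb R^{2n}$ such that, with $z=(x_k,x_{k+1})$,
$$L_k(z+v)\ge L_k(z)+p\cdot v-\Lambda|v|^2\qquad\text{for all }v.$$

**(A3)** The law of each of $\xi_k,\xi_{k+1}$ dominates $q$ times a probability measure that is supported in $B_\kappa$ and has density at most $\kappa$.

The number of regular indices in $[i+1,j-2]$ is denoted by $\nu(i,j)$.

*Remark 1.* Suppose that the $L_k$ are uniformly $C^{1,1}$ on bounded sets. After multiplication by a cutoff function, (A1) and (A2) hold for every choice of $X_k$ and $V_k$. Taking $L_k(x,y)=g(k,y,y-x)$ gives setting (i). Condition (A3) is the meaning of a "uniformly absolutely continuous component." For identically distributed noise it holds, with suitable $\kappa$ and $q$, whenever the law is not singular.

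In Sections 2–5, the positive constants $c,C$ depend only on $n,R,\Lambda,\kappa,q$, unless stated otherwise. The probability space is complete, so the suprema below are measurable by the projection theorem. When one minimizer has to be chosen, we take the lexicographically first.

We call $z$ a *$\beta$-contact point* of a concave function $\phi$ if, for some $p$,
$$\phi(z+v)\ge\phi(z)+p\cdot v-\beta|v|^2\qquad\text{for all }v.$$

**Lemma 1.** *At a $\beta$-contact point, $\phi(z+v)\le\phi(z)+p\cdot v$ for all $v$. Moreover, every supergradient $\tilde p$ of $\phi$ at $z+v$ satisfies $|\tilde p-p|\le4\beta|v|$.*

*Proof.* The lower bound forces every supergradient at $z$ to equal $p$, which gives the upper bound. Combining both bounds with $\phi(z+v+v')\le\phi(z+v)+\tilde p\cdot v'$, we get $(p-\tilde p)\cdot v'\le\beta|v+v'|^2$. Take $v'$ of length $|v|$ in the direction of $p-\tilde p$. ∎

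## 3. THE DUAL CHAIN AND NEAR TIES

Fix regular indices $k_1<\dots<k_G$ in $[i+1,j-2]$, any two of which differ by at least 2. We call them *gates*. Put $d:=2n$ and $\zeta_l:=(\xi_{k_l},\xi_{k_l+1})\in\mathbb R^d$.

Until the proof of Theorem 1 we assume that each $\zeta_l$ takes values in $B_\kappa\times B_\kappa$ and has density at most $\kappa^2$. All the other $\xi_k$ are assumed deterministic.

We dualize at the gates, in the manner of Toland [15]. Let $\psi_l$ be the convex conjugate of $\Phi_l(z):=(\Lambda+1)|z|^2-L_{k_l}(z)$. Since $\Phi_l(z)-|z|^2$ is convex, $\psi_l$ is differentiable and

$$
\psi_l(v+v')\le\psi_l(v)+\nabla\psi_l(v)\cdot v'+\tfrac14|v'|^2.\tag{3}
$$

Furthermore,

$$
L_{k_l}(z)+\zeta_l\cdot z=(\Lambda+1)|z|^2+\min_{w\in\mathbb R^d}\{w\cdot z+\psi_l(\zeta_l-w)\}.\tag{4}
$$

Insert (4) into the action. For fixed $w_1,\dots,w_G$, the variables on the intervals $[i,k_1],[k_1+1,k_2],\dots,[k_G+1,j]$ separate. Minimizing over them gives

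$$
S_{i,j}(a,b)=\min_{w_1,\dots,w_G}\Big\{\sum_{l=0}^{G}T_l(w_l,w_{l+1})+\sum_{l=1}^G\psi_l(\zeta_l-w_l)\Big\},\qquad w_0:=a,\quad w_{G+1}:=b.
$$

Each $T_l$ is deterministic. It is an infimum of affine functions of the dual variables $w_1,\dots,w_G$, with bounded slopes. Hence it is jointly concave and $C$-Lipschitz in these variables.

For $0\le s<t\le G+1$, the *cost* of a dual path on $[s,t]$ is
$$\sum_{l=s}^{t-1}T_l(w_l,w_{l+1})+\sum_{l=s+1}^{t-1}\psi_l(\zeta_l-w_l).$$
Its minimum for fixed end values is denoted by $F_{s,t}(w_s,w_t)$. By (4) and compactness the minimum is attained, and a path attaining it is a *dual minimizer*. The function $F_{s,t}$ is again jointly concave and $C$-Lipschitz in its dual arguments.

**Lemma 2.** *There is a cube $\Omega\subset\mathbb R^d$, depending only on $n,R,\Lambda,\kappa$, with the following properties. Let $w$ be a dual minimizer on $[s,t]$, and let $s<l<t$.*

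(i) *We have $w_l\in\Omega$. The point $z:=\nabla\psi_l(\zeta_l-w_l)$ lies in $B_R\times B_R$, and*
$$
|\nabla\psi_l(v)-z|\ge c\,|v-(\zeta_l-w_l)|\qquad\text{for all }v.\tag{5}
$$

(ii) *If also $l+1<t$, then for all $\tilde w_l,\tilde w_{l+1}$,*
$$
\begin{aligned}
&T_l(w_l,\tilde w_{l+1})+T_l(\tilde w_l,w_{l+1})-T_l(w_l,w_{l+1})-T_l(\tilde w_l,\tilde w_{l+1})\\
&\qquad\le\tfrac14\big(|w_l-\tilde w_l|^2+|w_{l+1}-\tilde w_{l+1}|^2\big).
\end{aligned}\tag{6}
$$

*Proof.* Choose variables $x$ that attain the minima defining $T_s,\dots,T_{t-1}$ along $w$. Then $(x,w)$ is a joint minimizer.

Minimality in $w_l$ gives $z=(x_{k_l},x_{k_l+1})$. Hence $v_0:=\zeta_l-w_l$ belongs to $\partial\Phi_l(z)$, and so $w_l$ is bounded. By (4), $x$ is a minimizer on $[k_l-1,k_l+2]$. Thus (A2) and the convexity of $\Phi_l$ yield
$$\Phi_l(z+v)\le\Phi_l(z)+v_0\cdot v+(2\Lambda+1)|v|^2 .$$
Taking conjugates and using the convexity of $\psi_l$, we obtain
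$$
(\nabla\psi_l(v)-z)\cdot(v-v_0)\ge\psi_l(v)-\psi_l(v_0)-z\cdot(v-v_0)\ge\frac{|v-v_0|^2}{8\Lambda+4}.
$$
This proves (i).

For (ii), vary $(w_l,w_{l+1})$ by $v$. By concavity and (3), the terms of the cost other than $T_l$ are together bounded above by an affine function of $v$ plus $\frac14|v|^2$, with equality at $v=0$. Minimality therefore makes $(w_l,w_{l+1})$ a $\frac14$-contact point of $T_l$. Apply the upper bound of Lemma 1 to the first two terms of (6), and the contact inequality to the last one. ∎

We next look at a single gate. Fix $s<l<t$, the end values, and all random vectors except $\zeta:=\zeta_l$. With $\psi:=\psi_l$, put
$$W:=F_{s,l}(w_s,\cdot)+F_{l,t}(\cdot,w_t),\qquad \phi(\zeta):=\min_w\{W(w)+\psi(\zeta-w)\}.$$
The *excess* of a point or a path is the amount by which its cost exceeds the minimum.

Let $e$ be one of the $2d$ signed coordinate vectors, and let $\bar\zeta=\zeta+he$ with $h>0$. Let $w,\bar w$ be minimum points for $\zeta,\bar\zeta$, and set $z=\nabla\psi(\zeta-w)$, $\bar z=\nabla\psi(\bar\zeta-\bar w)$. By (3),

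$$
\phi(\bar\zeta)\le\phi(\zeta)+h\,z\cdot e+\tfrac14h^2,\qquad
\phi(\zeta)\le\phi(\bar\zeta)-h\,\bar z\cdot e+\tfrac14h^2.\tag{7}
$$

Adding gives $(\bar z-z)\cdot e\le h/2$. Consequently, the numbers $\chi:=(\zeta-z)\cdot e$ and $\bar\chi:=(\bar\zeta-\bar z)\cdot e$ satisfy

$$
h\le2(\bar\chi-\chi),\qquad|(\bar z-z)\cdot e|\le\bar\chi-\chi.\tag{8}
$$

The next lemma is a localized relative of Wegner's estimate [17], of the winner gap bound in [3], and of the quadratic growth estimate in [11].

**Lemma 3** (near ties). *Let $r,\gamma>0$, and let $Q\subset\Omega$ be a closed set of diameter at most $2r$. With respect to $\zeta$, the following hold.*

(i) *The probability that $Q$ contains a minimum point $w$ is at most $Cr^d$.*

(ii) *The probability that, in addition, some $w'\in\Omega$ with $|w'-w|\ge r$ has excess at most $\gamma r^2$ is at most $C\gamma r^d$.*

(iii) *Without the requirement $w\in Q$, the probability in* (ii) *is at most $C\gamma$.*

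*Proof.* By (3), a minimum point $w$ is a $\frac14$-contact point of $W$, with slope $z$. Lemma 1 shows that $z$ varies by at most $Cr$ while $w$ stays in $Q$. By (5), so does $\zeta$. This proves (i).

In (ii), put $z':=\nabla\psi(\zeta-w')$. By (5), we have $(z-z')\cdot e\ge c_1r$ for one of the vectors $e$, where $c_1>0$ is a constant. Fix $e$ and a line parallel to it. For each relevant $\zeta$ on this line, choose such $w$ and $w'$.

Since $\chi$ varies by at most $Cr$, these $\zeta$ split into a bounded number of classes, in each of which $\chi$ varies by at most $c_1r/4$. Let $\zeta$ and $\bar\zeta=\zeta+he$ belong to one class. Using $w'$ as a competitor gives
$$\phi(\bar\zeta)\le\phi(\zeta)+\gamma r^2+h\,z'\cdot e+\tfrac14h^2.$$
Add the second inequality of (7) and use (8). It follows that
$$\gamma r^2\ge h\{(\bar z-z')\cdot e-h/2\}\ge c_1hr/2 .$$
Each class therefore has diameter at most $C\gamma r$. The event lies in a ball of radius $Cr$, so Fubini's theorem gives (ii).

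For (iii), we may assume that $r\le\operatorname{diam}\Omega$. Cover $\Omega$ by at most $Cr^{-d}$ sets $Q$ and apply (ii). ∎

## 4. CROSSOVER COSTS

Put $D:=\operatorname{diam}\Omega$ and $B(x,r):=\{x'\in\Omega:|x'-x|\le r\}$. In this section and in Lemma 6, the letters $x,y$ denote values of dual variables.

Consider $H+1$ consecutive gates, renumbered $0,\dots,H$, and write $F:=F_{0,H}$. Fix $x,x',y,y'\in\Omega$. Let $w$ be a dual minimizer from $x$ to $y$, and let $w'$ be one from $x'$ to $y'$.

**Definition 2** (crossover cost). For $0\le s<t\le H$, the number $P[s,t]$ is the least cost of a dual path on $[0,H]$ that agrees with $w$ on $[0,s]$ and with $w'$ on $[t,H]$.

Clearly $P[s,t]\ge F(x,y')$, and $P[s,t]$ does not increase when $[s,t]$ is enlarged.

**Lemma 4.** *Let $2\le s<l<t\le H-2$, $0<r\le3D$, and $\theta,\delta\in(0,1)$. The probability that*
$$
|w_l-w'_l|\ge\delta r\quad\text{and}\quad\max\{P[s,l],P[l,t]\}\le P[s-1,t+1]+\theta^3r^2\tag{9}
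$$
*is at most $C\theta/\delta$.*

*Proof.* By Lemma 3(iii), we may discard an event of probability at most $C\theta$ and assume the following. Every path from $x$ to $y$ with values in $\Omega$ and excess at most $4\theta^4r^2$ is within $\theta^{3/2}r$ of $w$ at the gates $s-1$ and $s$. The same holds for paths from $x'$ to $y'$, with $w'$ and the gates $t$ and $t+1$.

Put $z:=\nabla\psi_l(\zeta_l-w_l)$ and $z':=\nabla\psi_l(\zeta_l-w'_l)$. By (5) and (9), we have $(z-z')\cdot e\ge c\delta r$ for one of the vectors $e$. Fix $e$, fix all random vectors except $\zeta_l$, and let $\zeta_l$ move on a line parallel to $e$.

Let $\chi$ and $\chi'$ be the quantities in (8) for the two boundary value problems. Both are bounded and increasing along the line. Hence the relevant points of the line split into at most $C/(\theta^2r)$ classes, in each of which $\chi+\chi'$ varies by at most $\theta^2r$.

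Take two points $\zeta_l$ and $\bar\zeta_l=\zeta_l+he$ of one class. Objects belonging to the second point will carry a bar. By (8),
$$h\le2\theta^2r,\qquad|(\bar z-z)\cdot e|\le\theta^2r,\qquad|(\bar z'-z')\cdot e|\le\theta^2r.$$
By (3) and (7), the excess of $\bar w$ in the unbarred problem is at most
$$h(z-\bar z)\cdot e+\tfrac12h^2\le4\theta^4r^2 .$$
Thus $\bar w$ is within $\theta^{3/2}r$ of $w$ at $s-1$ and $s$. Likewise, $\bar w'$ is within $\theta^{3/2}r$ of $w'$ at $t$ and $t+1$.

On $[0,s]$ the barred and unbarred costs coincide, and both $w$ and $\bar w$ are dual minimizers there. Interchange their portions on $[0,s-1]$. Neither new path is cheaper than the old path with the same value at $s$. By (6), the two increases add up to at most $\theta^3r^2/2$, so each is at most $\theta^3r^2/2$. The same argument applies to $w'$ and $\bar w'$ on $[t,H]$.

Now take a path realizing $P[s,l]$. Replace it by $\bar w$ on $[0,s-1]$ and by $\bar w'$ on $[t+1,H]$. Its value at $l$ is $w'_l$, so (3) gives
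$$\bar P[s-1,t+1]\le P[s,l]+h\,z'\cdot e+\tfrac14h^2+\theta^3r^2 .$$
A path realizing $\bar P[l,t]$ has the value $\bar w_l$ at $l$. The reverse replacement therefore gives
$$P[s-1,t+1]\le\bar P[l,t]-h\,\bar z\cdot e+\tfrac14h^2+\theta^3r^2 .$$
Add these inequalities and use (9) at both points. We obtain $h(\bar z-z')\cdot e\le4\theta^3r^2+h^2/2$, and hence
$$c\,\delta rh\le8\theta^3r^2.$$
Each class thus has diameter at most $C\theta^3r/\delta$. The relevant part of the line has measure at most $C\theta/\delta$, and Fubini's theorem completes the proof. ∎

We say that $F$ is *flat at* $(x,y;r)$ if it has a $\frac12$-contact point within distance $r$ of $(x,y)$. Let $p$ be the slope at that point. By Lemma 1,

$$
\text{all supergradients of }F\text{ on }B(x,r)\times B(y,r)\text{ are within }6r\text{ of }p.\tag{10}
$$

The point of the next lemma is that $H$ does not depend on $r$.

**Lemma 5** (decay at one scale). *For each $\delta\in(0,1)$ there is $H$, depending only on $\delta,n,R,\Lambda,\kappa$, with the following property. Let $x_0,y_0\in\Omega$ and $0<r\le3D$. The probability that $F$ is flat at $(x_0,y_0;r)$ and has a mixed difference larger than $\delta r^2$ on $B(x_0,r)\times B(y_0,r)$ is at most $\delta$.*

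*Proof.* Take nets of mesh $c\delta r$ in the two balls. By (10), on the event in question some net points $x,x',y,y'$ satisfy

$$
F(x,y')+F(x',y)-F(x,y)-F(x',y')\ge\tfrac12\delta r^2.\tag{11}
$$

The number of quadruples is bounded in terms of $\delta$ and $d$. Fix one of them, and let $\mathcal E$ be the event that flatness and (11) both hold. It suffices to prove that $\mathbb P(\mathcal E)\to0$ uniformly as $H\to\infty$.

Put $d_l:=|w_l-w'_l|$. For $1\le l\le H-2$, cross $w$ and $w'$ in both directions between $l$ and $l+1$. By (6),
$$P[l,l+1]+F(x',y)\le F(x,y)+F(x',y')+\tfrac14(d_l^2+d_{l+1}^2).$$
On $\mathcal E$ this gives

$$
0\le P[l,l+1]-F(x,y')\le\tfrac14(d_l^2+d_{l+1}^2)-\tfrac12\delta r^2.\tag{12}
$$

In particular, $\max\{d_l,d_{l+1}\}\ge\delta r$.

We also need an upper bound for $d_l$. Freeze the interior values of $w'$, and regard its cost as a function of its end values. This function is concave, dominates $F$, and equals $F$ at $(x',y')$. Its supergradients there are supergradients of $F$. By (10), moving the ends of $w'$ to $(x,y)$ produces, on $\mathcal E$, a path of excess at most $Cr^2$. Lemma 3(iii) now yields, for $A\ge1$,

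$$
\mathbb P(\mathcal E\cap\{d_l\ge Ar\})\le C/A^2.\tag{13}
$$

Define
$$\hat P[s,t]:=\mathbf 1_{\mathcal E}\min\{r^{-2}(P[s,t]-F(x,y')),\,A^2\}.$$
Let $H\ge16$, and let $J$ be the largest integer with $4^J\le H/4$. Let $I$ be the set of integers between $H/4$ and $3H/4$. For $l\in I$ and $\lambda\in\{1,4,\dots,4^{J-1}\}$, consider

$$
\hat P[l-\lambda,l]+\hat P[l,l+\lambda]-2\hat P[l-2\lambda,l+2\lambda].\tag{14}
$$

This quantity is always nonnegative. Suppose that $\mathcal E$ holds, that $d_l\ge\delta r$, and that $d_{l-1},d_l,d_{l+1}<Ar$. By (12), the truncation at $A^2$ is then inactive in (14). Hence (14) is at least $\theta^3$, unless (9) holds with $s=l-\lambda$ and $t=l+\lambda$. On $\mathcal E$, at least a third of the indices $l\in I$ satisfy $d_l\ge\delta r$.

Let $\pi(\lambda)\in[0,A^2]$ be the average of $\mathbb E\hat P[l,l+\lambda]$ over $l\in I$. Shifting the intervals by at most $2\lambda$ changes such an average by at most $CA^2\lambda/H$. Averaging (14), and using (13) and Lemma 4, we get
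$$
2\pi(\lambda)-2\pi(4\lambda)+\frac{CA^2\lambda}{H}\ge\theta^3\Big(\frac{\mathbb P(\mathcal E)}3-\frac C{A^2}-\frac{C\theta}{\delta}\Big).
$$
Summed over the $J$ values of $\lambda$, the left side is at most $CA^2$. Therefore
$$
\mathbb P(\mathcal E)\le C\Big(\frac1{A^2}+\frac\theta\delta+\frac{A^2}{J\theta^3}\Big).
$$
Choose $A$ large, then $\theta$ small, and finally $H$ large. ∎

## 5. EXPONENTIAL DECOUPLING

Lemma 5 cannot simply be iterated. A near tie may magnify a small discrepancy, and its location depends on all the noise. We therefore average over locations and weight the scales. Near ties are handled by a fractional moment, an idea borrowed from localization theory [1].

Return to the original numbering of the gates. Fix $b_0\in X_j$, and for $b\in X_j$ put $U_l^b:=F_{l,G+1}(\cdot,b)$. Let $Z_l$ be the set of $\frac14$-contact points of $U_l^{b_0}$ in $\Omega$. For $y\in\Omega$ and $r>0$, define
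$$
\omega_l(y,r):=\sup_b\ \operatorname*{osc}_{B(y,r)}\big(U_l^b-U_l^{b_0}\big)\qquad\text{if }B(y,r)\cap Z_l\ne\emptyset,
$$
and $\omega_l(y,r):=0$ otherwise. This quantity is monotone under inclusion of the balls, and it depends only on $\zeta_{l+1},\dots,\zeta_G$. Set
$$
\mathcal A_l:=\sup_{r>0}\ r^{-1/4}\,\mathbb E\int_\Omega\omega_l(y,r)\,dy .
$$
It is enough to take $r\le D$ in the supremum. The Lipschitz bound gives $\mathcal A_l\le C$.

**Lemma 6** (contraction). *There is $H$, depending only on $n,R,\Lambda,\kappa$, such that $\mathcal A_{l-H}\le\frac12\mathcal A_l$ whenever $H<l\le G$.*

*Proof.* Let $\varepsilon,\delta\in(0,1)$, to be chosen later, and take $H$ from Lemma 5. Write $F:=F_{l-H,l}$, so that

$$
U^b_{l-H}(x)=\min_y\{F(x,y)+\psi_l(\zeta_l-y)+U_l^b(y)\}.\tag{15}
$$

Fix $x\in\Omega$ and $0<\rho\le D$, and put $\tilde\omega:=\omega_{l-H}(x,\rho)$. Let $y_0$ be a minimum point in (15) for $(x,b_0)$. By concavity and (3), $y_0\in Z_l$. Let $Y\subset\Omega$ be the set of all minimum points for all pairs $(\tilde x,b)$ with $\tilde x\in B(x,\rho)$.

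Call the numbers $D,D/2,D/4,\dots$ *dyadic*. Let $r_0$ be the largest dyadic number not exceeding $\varepsilon\rho$. Let $r\ge r_0$ be the smallest dyadic number such that $Y\subset B(y_0,r)$, and put $\omega:=\omega_l(y_0,r)$. Divide $\Omega$ into congruent cubes of diameter $r$. Let $Q$ be one that contains $y_0$, and let $y_Q$ be its center.

*Step 1: pointwise bounds.* By (15), each value of $U^b_{l-H}-U^{b_0}_{l-H}$ on $B(x,\rho)$ lies between two values of $U_l^b-U_l^{b_0}$ on $Y$. Hence

$$
\tilde\omega\le\omega\le\omega_Q:=\frac1{|Q|}\int_Q\omega_l(y,2r)\,dy.\tag{16}
$$

Put $\sigma:=\rho+2r$. If $F$ is flat at $(x,y_Q;\sigma)$, let $m_Q$ be its largest mixed difference on $B(x,\rho)\times B(y_Q,2r)$. Otherwise let $m_Q:=0$.

Suppose that $\tilde\omega>0$. Then there is $x'\in B(x,\rho)\cap Z_{l-H}$. Let $y'\in Y$ be a minimum point for $(x',b_0)$. Up to a constant, $F(\cdot,y')$ touches $U^{b_0}_{l-H}$ from above at $x'$. So $x'$ is a $\frac14$-contact point of $F(\cdot,y')$. By minimality, $y'$ is a $\frac14$-contact point of $F(x',\cdot)$. Joint concavity gives
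$$F(x'+v,y'+v')\ge\tfrac12F(x'+2v,y')+\tfrac12F(x',y'+2v').$$
Thus $(x',y')$ is a $\frac12$-contact point of $F$, and $F$ is flat at $(x,y_Q;\sigma)$.

For $x_1,x_2\in B(x,\rho)$, let $y_1$ be a minimum point for $(x_1,b_0)$, and $y_2$ one for $(x_2,b)$. Then
$$
(U^b_{l-H}-U^{b_0}_{l-H})(x_1)-(U^b_{l-H}-U^{b_0}_{l-H})(x_2)\le F(x_1,y_2)-F(x_2,y_2)+F(x_2,y_1)-F(x_1,y_1).
$$
Hence $\tilde\omega\le m_Q$.

Next, let $y\in Y$ be a minimum point for $(\tilde x,b)$. Comparing it with $y_0$ in that problem shows that its excess in the problem for $(x,b_0)$ is at most $m_Q+\omega$. Define $\gamma_r$ so that $\gamma_rr^2$ is the least excess, in the problem for $(x,b_0)$, of a point $y\in\Omega$ with $|y-y_0|\ge r/2$. If $r>r_0$, then $Y$ contains such a point, so $\gamma_rr^2\le m_Q+\omega$. In this case

$$
\tilde\omega\le\min\{\omega,m_Q\}\le\omega\min\Big\{1,\frac{2m_Q}{m_Q+\omega}\Big\}\le\omega_Q\Big(\frac{2m_Q}{\gamma_rr^2}\Big)^{1/2}.\tag{17}
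$$

*Step 2: expectations.* Now fix a dyadic $r$ and a cube $Q$ of that diameter. The variables $m_Q$, $\zeta_l$, and $\omega_Q$ depend on disjoint sets of gates, so they are independent. Integrating in $\zeta_l$ alone, we obtain from Lemma 3(i),(ii) that
$$
\mathbb P_{\zeta_l}(y_0\in Q)\le C|Q|,\qquad\mathbb E_{\zeta_l}\big[\gamma_r^{-1/2}\mathbf 1_{\{y_0\in Q\}}\big]\le C|Q|.
$$
By (10), $m_Q\le24\rho\sigma$. By Lemma 5, $\mathbb P(m_Q>\delta\sigma^2)\le\delta$. Consequently,
$$\mathbb E\,m_Q^{1/2}\le C\min\{(\rho\sigma)^{1/2},\delta^{1/2}\sigma\}.$$
Finally, $\sum_Q|Q|\,\mathbb E\omega_Q\le(2r)^{1/4}\mathcal A_l$.

Use (16) for $r=r_0$ and (17) for $r>r_0$, and sum over all cubes and all dyadic $r$. This yields
$$
\mathbb E\tilde\omega\le C\mathcal A_l\Big\{r_0^{1/4}+\sum_{r>r_0}r^{-3/4}\min\{(\rho\sigma)^{1/2},\delta^{1/2}\sigma\}\Big\}.
$$
The terms with $r>\rho/\varepsilon$ are at most $C\rho^{1/2}r^{-1/4}$, so their sum is at most $C(\varepsilon\rho)^{1/4}$. The terms with $\varepsilon\rho<r\le\rho/\varepsilon$ add up to at most $C_\varepsilon\delta^{1/2}\rho^{1/4}$. Integration in $x$ gives
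$$\mathcal A_{l-H}\le C\big(\varepsilon^{1/4}+C_\varepsilon\delta^{1/2}\big)\mathcal A_l .$$
Choose $\varepsilon$ small and then $\delta$ small. ∎

**Theorem 1** (exponential decoupling). *Let the $\xi_k$ be independent, and let $\nu(i,j)\ge1$. Then*
$$\mathbb E\,\mathcal C_{i,j}\le Ce^{-c\,\nu(i,j)},$$
*where $c,C>0$ depend only on $n,R,\Lambda,\kappa,q$. They do not depend on the sets $X_k\subset B_R$, on the costs $V_k$, or on the $L_k$ at indices that are not regular.*

*Proof.* Crossing two minimizers at one regular index shows that $\mathcal C_{i,j}\le C$.

Select at least $\nu(i,j)/2$ regular indices in $[i+1,j-2]$ with mutual distances at least 2. By (A3), each of the corresponding vectors $\xi_k,\xi_{k+1}$ can be generated by first tossing an independent coin. With probability $q$, the vector is then drawn from the measure in (A3).

Take as gates the selected indices at which both coins succeed. Their number $G$ is binomial, with success probability $q^2$. Condition on the coins and on all vectors that do not belong to gates. We are then in the situation of Section 3.

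If $G\ge1$, choose $l\in[1,H]$ with $l\equiv G\pmod H$. Lemma 6 gives $\mathcal A_l\le C2^{-G/H}$. The set $Z_l$ is nonempty, since it contains the value at $l$ of any dual minimizer on $[0,G+1]$ that ends at $b_0$. Taking $r=D$, we get, conditionally,
$$\mathbb E\sup_b\operatorname*{osc}_\Omega(U_l^b-U_l^{b_0})\le C2^{-G/H}.$$
For every $a$, the number $S_{i,j}(a,b)-S_{i,j}(a,b_0)$ lies between two values of $U_l^b-U_l^{b_0}$ on $\Omega$. So $\mathcal C_{i,j}$ is at most twice the above supremum. Hence
$$\mathbb E\,\mathcal C_{i,j}\le C\,\mathbb E\,2^{-G/H}\le C\big(1-q^2(1-2^{-1/H})\big)^{\nu(i,j)/2}.\qquad∎$$

**Theorem 2** (turnpike estimate). *Let $i<k<j$, and suppose that $\xi_k$ has a density bounded by $\kappa(1+|\xi|)^{-n-1}$. Let $D_k$ be the diameter of the set of values $x_k$ of all minimizers on $[i,j]$, with all possible endpoints. Then*
$$\mathbb ED_k\le C\big(e^{-c\,\nu(i,k)}+e^{-c\,\nu(k,j)}\big).$$
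*If only minimizers with a prescribed $x_i=a$ are considered, the first term may be omitted.*

*Proof.* Since $D_k\le2R$, we may assume that the numbers $\nu$ involved are positive. Fix endpoints $a,b$, and put
$$W:=S_{i,k}(a,\cdot)+V_k+S_{k,j}(\cdot,b),\qquad\phi(\xi):=\inf_x\{W(x)+\xi\cdot x\}.$$
Each value $x_k$ in question has excess at most $t:=\mathcal C_{i,k}+\mathcal C_{k,j}$ in this problem at $\xi=\xi_k$. If $x_i=a$ is prescribed, $t:=\mathcal C_{k,j}$ suffices. Both $W$ and $t$ are independent of $\xi_k$.

Let $x,x'$ have excess at most $t$. For every coordinate vector $e$ and every $h>0$,
$$h\,(x-x')\cdot e\le2t+\{2\phi(\xi)-\phi(\xi+he)-\phi(\xi-he)\}.$$
The function $\phi$ is concave and $R$-Lipschitz. So the expression in braces is nonnegative, and its integral over any line parallel to $e$ is at most $2Rh^2$. The density bound now gives $\mathbb E_{\xi_k}D_k\le C(t/h+h)$. Optimize in $h$, and apply Jensen's inequality and Theorem 1. ∎

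**Corollary 1** (infinite and receding horizons). *Suppose that every index is regular.*

(i) *If every $\xi_k$ satisfies the density bound of Theorem 2, then almost surely exactly one sequence $(\hat x_k)_{k\in\mathbb Z}$ is a minimizer on all finite intervals. Moreover,*
$$\mathbb E\sup_x|x_k-\hat x_k|\le C\big(e^{-c(k-i)}+e^{-c(j-k)}\big),$$
*where the supremum is over all minimizers on $[i,j]$.*

(ii) *Let $H\ge4$ and $x_i=a$. At each time $k$, take the first step of a minimizer that starts at $x_k$. Use the interval $[k,k+H]$ and an arbitrary final point if $k+H<j$, and otherwise the interval $[k,j]$ and the final point $b$. Then the action of $x$ exceeds $S_{i,j}(a,b)$ by at most $C(j-i)e^{-cH}$ in expectation.*

*Proof.* The functions $S_{i,j}$ are now continuous, so limits of minimizers are minimizers. Existence in (i) follows by compactness. Uniqueness and the estimate follow from Theorem 2.

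In (ii), the excess of $x$ is the sum of its one-step losses in the Bellman equation for $S_{k,j}(\cdot,b)$. A step computed with the final point $b'$ at time $k+H<j$ loses at most
$$\operatorname{osc}\big(S_{k+1,j}(\cdot,b)-S_{k+1,k+H}(\cdot,b')\big)\le\mathcal C_{k+1,k+H}.$$
The other steps lose nothing. Apply Theorem 1. ∎

**Corollary 2** (random kicks on a torus). *Let $\mathbb T$ be a torus of any dimension, and let $E:\mathbb T\to\mathbb R^n$ be a $C^2$ embedding. Let the functions $\ell_k:\mathbb T\times\mathbb T\to\mathbb R$ be uniformly semiconcave. Let the $\xi_k$ be independent, with a common law that is not singular. Then (2) holds, with constants depending on these data, for the action*
$$\sum\ell_k(\vartheta_k,\vartheta_{k+1})+\sum\xi_k\cdot E(\vartheta_k).$$

*Proof.* Normalize $\min\ell_k=0$. The $\ell_k$ are then uniformly bounded and Lipschitz. Take $X_k:=E(\mathbb T)$ and $V_k:=0$. Extend $E^{-1}$ to a $C^2$ map $\Pi$ on a neighborhood of $E(\mathbb T)$. Let $L_k$ be $\ell_k(\Pi\cdot,\Pi\cdot)$ multiplied by a smooth nonnegative cutoff that equals 1 near $X_k\times X_{k+1}$. Then (A1) and (A3) hold.

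Along a minimizer with $|\xi_k|,|\xi_{k+1}|\le\kappa$, all terms other than $\ell_k$ are uniformly semiconcave in $(\vartheta_k,\vartheta_{k+1})$. Minimality therefore gives a lower supporting paraboloid for $\ell_k$. Composition with $\Pi$ gives (A2) for small $v$, and the Lipschitz bound extends it to all $v$. Theorem 1 applies. ∎

*Remark 2.* Let $\mathcal K_{i,j}\phi(b):=\min_a\{\phi(a)+S_{i,j}(a,b)\}$ be the Lax–Oleinik operator. For all continuous $\phi,\phi'$ we have $\operatorname{osc}(\mathcal K_{i,j}\phi-\mathcal K_{i,j}\phi')\le\mathcal C_{i,j}$. Also, for $i'<i$, the function $\mathcal K_{i',j}\phi$ is of the form $\mathcal K_{i,j}\phi'$. By the Borel–Cantelli lemma, $\mathcal K_{i,j}\phi$ almost surely converges exponentially fast modulo constants as $i\to-\infty$, uniformly in $\phi$. Thus Corollary 2 gives the convergence in [10, Theorem 1] without its Assumptions 1, 2, 3, and 5, and adds a rate in expectation.

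*Remark 3* (sharpness). The uniform $C^{1,1}$ bound in Remark 1 cannot be replaced by a uniform $C^{1,\alpha}$ bound with $0<\alpha<1$. On an interval of length $H$, take $n=1$, $X_k=B_2$, $V_k(x)=x^2$, $|\xi_k|\le1$, and
$$L_k(x,y):=r^{1+\alpha}\sin^2\frac{\pi(y-x)}r,\qquad r:=(2H)^{-2/(1-\alpha)}.$$
The $C^{1,\alpha}$ norms of the $L_k$ are bounded independently of $H$.

Let both endpoints equal $a\in\{0,r/2\}$. Compare a minimizer with the path whose interior values are the points of $a+r\mathbb Z$ nearest to $-\xi_k/2$. This gives $\sum L_k\le Hr^2/4$ along the minimizer. Since $\sin^2\pi t\ge4\operatorname{dist}(t,\mathbb Z)^2$, the Cauchy–Schwarz inequality yields
$$\sum_k\operatorname{dist}(\Delta x_k/r,\mathbb Z)\le\tfrac14Hr^{(1-\alpha)/2}=\tfrac18 .$$
So the minimizer stays within $r/8$ of $a+r\mathbb Z$. The two choices of $a$ show that $D_k\ge r/4$ at every interior time, for every value of the noise.

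This lower bound is a power of $H$. Concatenating such intervals with $H\to\infty$ gives a single chain that violates the conclusion of Theorem 2, and therefore also that of Theorem 1.

## 6. CONSEQUENCES FOR PROBLEM (P)

A pair $(x,u)$ is *admissible* if it satisfies the equation of motion. It is *optimal on* $[i,j]$ if it globally minimizes the sum in (P), taken over $k\in[i,j-1]$, among the admissible pairs with the same endpoints. We suppose that the data are given for all $k\in\mathbb Z$ and satisfy the following conditions, with constants independent of $k$.

**(B1)** On each ball, $f$ and its first derivative are bounded and Lipschitz, and $g$ is bounded, Lipschitz, and semiconcave.

**(B2)** For some $\alpha>0$ we have $g(k,x,u)\ge\alpha(|x|+|u|)-1/\alpha$. The $\xi_k$ are independent, satisfy $|\xi_k|\le\alpha/2$, and have uniformly bounded densities.

**(B3)** There is $\tau\ge1$ such that, for every $R$, any two points of $B_R$ can be joined on any interval of length $\tau$ by an admissible pair bounded in terms of $R$.

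**(B4)** Along every admissible pair on $[s,s+\tau]$ that is bounded by $R$, the variational system
$$\Delta\eta_k=f_x\eta_{k+1}+f_uv_k$$
has, for any prescribed $\eta_s$ and $\eta_{s+\tau}$, a solution of norm at most $C_R(|\eta_s|+|\eta_{s+\tau}|)$.

Condition (B4) is a uniform version of the $M$-controllability of [8], with $M=I$. For example, (B3) and (B4) hold for every controllable time-invariant linear system.

**Theorem 3** (decoupling for the control problem). *Assume* (B1)–(B4)*. For each $R_1>0$ there are $c,C>0$ with the following property. Let $j-i\ge\tau$, and restrict the endpoints to $B_{R_1}$. Let $D_k$ be the diameter of the set of states $x_k$ of all optimal pairs on $[i,j]$. Then*
$$\mathbb E\,\mathcal C_{i,j}\le Ce^{-c(j-i)},\qquad\mathbb ED_k\le C\big(e^{-c(k-i)}+e^{-c(j-k)}\big).$$
*If $x_i$ is prescribed, the term $e^{-c(k-i)}$ may be omitted. In particular, consider the global minimizers of* (P) *with a given $a\in B_{R_1}$, for all $K$ and all target sets contained in $B_{R_1}$. Their states at time $k$ form a set of expected diameter at most $Ce^{-c(N+1-k)}$.*

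*Proof. Step 1: a priori bounds.* The equation of motion is explicit backward in time, so a trajectory can be prolonged backward with $u=0$. Together with (B3) and repeated loops at the origin, this shows that two points of $B_R$ can be joined on any interval $[s,t]$ with $t-s\ge\tau$ at cost at most
$$C_0(t-s)+C_R.\tag{18}$$
Here $C_0$ does not depend on $R$. By (B2), optimal pairs exist. Choose $R_*$ such that the stage cost is at least $C_0+1$ whenever $|x_{k+1}|>R_*$.

Let $(x,u)$ be optimal on $[i,j]$, with $j-i\ge\tau$ and endpoints in $B_R$, where $R\ge R_*$. Given $k\in[i,j-1]$, let $s$ be the last time not after $\max\{i,k-\tau\}$ with $x_s\in B_R$. Let $t$ be the first time not before $\min\{j,k+\tau\}$ with $x_t\in B_R$.

Then $t-s\ge\tau$, and all but $2\tau+1$ of the stages in $[s,t]$ cost at least $C_0+1$. By (18), $t-s$ is bounded in terms of $R$, and so is the cost on $[s,t]$. By (B2), the whole pair is bounded by a number $R'(R)$.

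Now apply (18) with $R'(R)$ in place of $R$. Every sufficiently long subinterval must contain a time at which $x_k\in B_{R_*}$. Hence there is $T(R)\ge2\tau$ such that
$$|x_k|\le R_0:=R'(R_*)\qquad\text{if }\ i+T(R)\le k\le j-T(R).\tag{19}$$
From now on, let $R:=\max\{R_*,R_0,R'(\max\{R_1,R_*\})\}$ and $T:=T(R)$. All states in the theorem lie in $B_R$.

*Step 2: semiconcavity.* We use feasible families as in [8, Theorem 2]. On an interval of length $\tau$, the initial state is a $C^{1,1}$ function of the final state and the controls. By (B4), its derivative with respect to the controls has a bounded right inverse.

Let $\beta$ be a small displacement of the two endpoints. Add to the controls a solution of the variational system that depends linearly on $\beta$, and solve backward from the displaced final state. The error in the initial state is $O(|\beta|^2)$. By the Lyusternik–Graves theorem (see [6]), it is removed by a correction of the controls of the same order. By (B1), the cost increases by at most a linear function of $\beta$, with bounded slope, plus $C|\beta|^2$.

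Apply this to the first and last $\tau$ steps of an optimal pair. It follows that the optimal cost on an interval of length $T$ is bounded, Lipschitz, and semiconcave on each ball. The constants are uniform in the interval and in the noise.

*Step 3: the chain.* Sample the state at the times $k+T\mathbb Z$, and condition on the noise at all other times. Take $X_l:=B_R$ and $V_l:=0$. Let $L_l$ be the optimal cost between consecutive sampling times, with the noise at these times omitted. Multiply it by a smooth nonnegative cutoff that equals 1 on $B_{R+1}\times B_{R+1}$. Step 2 gives (A1), and (B2) gives (A3).

By (19), a minimizer of this chain on $[l-1,l+2]$ remains optimal when its two inner states are allowed to range over $\mathbb R^n$. The two neighboring costs are semiconcave, so (A2) holds for $|v|\le1$. The Lipschitz bound extends it to all $v$. Thus every index is regular.

The sampled states of the optimal pairs in the theorem are minimizers of this chain. By crossing two such pairs between the first and last sampling times in $[i,j]$, we see that $\mathcal C_{i,j}$ is at most the coupling of the chain. The two estimates now follow from Theorems 1 and 2. Cases with too few sampling times are covered by the bounds of Step 1.

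If $x_i$ is prescribed, repeat the proof of Theorem 2 with the optimal cost from $x_i$ as the left part of $W$. This cost may equal $+\infty$ at some points, which does not affect that proof. ∎

*Remark 4.* The rate $c$ produced by these proofs is extremely small when the noise is weak, and no polynomial dependence on its amplitude is claimed. Theorem 3 does not cover hard control constraints. In Theorem 1, general state constraints are covered through (A2), for instance as in Remark 1.

## REFERENCES

1. M. Aizenman and S. Molchanov, Localization at large disorder and at extreme energies: An elementary derivation, *Comm. Math. Phys.* **157** (1993), 245–278.
2. M. Aizenman and J. Wehr, Rounding effects of quenched randomness on first-order phase transitions, *Comm. Math. Phys.* **130** (1990), 489–528.
3. R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM J. Comput.* **35** (2006), 855–881.
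4. A. Boritchev and K. Khanin, On hyperbolicity of minimizers for 1D random Lagrangian systems, arXiv:1203.4990.
5. T. Damm, L. Grüne, M. Stieler, and K. Worthmann, An exponential turnpike theorem for dissipative discrete time optimal control problems, *SIAM J. Control Optim.* **52** (2014), 1935–1957.
6. A. L. Dontchev and R. T. Rockafellar, "Implicit Functions and Solution Mappings," Springer, 2009.
7. W. E, K. Khanin, A. Mazel, and Ya. Sinai, Invariant measures for Burgers equation with stochastic forcing, *Ann. of Math.* **151** (2000), 877–960.
8. R. Hilscher and V. Zeidan, Discrete optimal control: The accessory problem and necessary optimality conditions, *J. Math. Anal. Appl.* **243** (2000), 429–452.
9. R. Iturriaga and K. Khanin, Burgers turbulence and random Lagrangian systems, *Comm. Math. Phys.* **232** (2003), 377–428.
10. R. Iturriaga, K. Khanin, and K. Zhang, Exponential convergence of solutions for random Hamilton–Jacobi equations, arXiv:1703.10218.
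11. K. Khanin and K. Zhang, Hyperbolicity of minimizers and regularity of viscosity solutions for a random Hamilton–Jacobi equation, *Comm. Math. Phys.* **355** (2017), 803–837.
12. S. Na and M. Anitescu, Exponential decay in the sensitivity analysis of nonlinear dynamic programming, *SIAM J. Optim.* **30** (2020), 1527–1554.
13. C. M. Newman and D. L. Stein, Are there incongruent ground states in 2D Edwards–Anderson spin glasses? *Comm. Math. Phys.* **224** (2001), 205–218.
14. S. Shin and V. M. Zavala, Controllability and observability imply exponential decay of sensitivity in dynamic optimization, arXiv:2101.06350.
15. J. F. Toland, Duality in nonconvex optimization, *J. Math. Anal. Appl.* **66** (1978), 399–415.
16. E. Trélat and E. Zuazua, Turnpike in optimal control and beyond: A survey, arXiv:2503.20342.
17. F. Wegner, Bounds on the density of states in disordered systems, *Z. Phys. B* **44** (1981), 9–15.
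18. A. J. Zaslavski, "Turnpike Properties in the Calculus of Variations and Optimal Control," Springer, 2006.

*Note on Section 4.* The general strategy of playing a bounded boundary energy against local changes of the disorder comes from the study of disordered ground states [2, 13].
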